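# BEYOND DIVERGENCES: RARE-CELL MINIMAX RATES VIA UNREAD SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the rare-cell theorem for off-policy evaluation under local disclosure. For a hidden cell of mass $g$, approval probability $p$, and $N$ subjects, the minimax mean squared error is $\Theta((Npg)^{-1})$ with direct labels and $\Theta((Npg^2)^{-1})$ with broad menus. The existing proof treats four bounds separately and relies on Kullback-Leibler estimates and Le Cam's lemma. We derive all four from one proposition. Its lower bound simulates the log from a list of random signs, with each observed focal outcome reading one sign. The cell risk is determined by the average of the list, so the unread signs force an error. The calculation needs only the second and fourth moments of a sum of signs. No likelihood, divergence, or test appears. The theorem follows at full strength, with explicit constants and bounds for every $N$.

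## 1 INTRODUCTION

A lender may need the default risk of a small group of applicants whose types it cannot see. Local disclosure lets it learn about those types from their choices among offers (Vo et al., 2026). A direct menu has a focal offer that attracts exactly the group of interest. Under broad menus, the group is mixed with other applicants and must be recovered by subtraction.

Anonymous (2026, Theorem 4) show that this mixing costs a factor of order $1/g$ in minimax mean squared error. This is the headline rate of their paper, and we take it as their main theorem. Their upper bounds are variance calculations. Their lower bounds pass through one-record divergences, product laws, total variation, and hypothesis testing.

Can the lower bounds be variance calculations too? Suppose the cell makes up 5% of those choosing the focal offer. Give it risk $1/2+\delta$, and give everyone else risk $1/2$. An approved focal chooser then defaults with probability $1/2+.05\delta$. Now let $\delta$ be the average of a long list of random entries $\pm10$. We obtain the same default probability by reading one random entry and declaring default if it is positive. If the list is twice as long as the log, at least half of it is never read. The variance contributed by the unread entries is an error that no estimator can remove.

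The paper develops this observation in two steps.

- Proposition 1 bounds the minimax risk on both sides for any design whose focal regions span the cell. Its proof invokes no outside result.
- Theorem 1 obtains the direct and broad rates by substitution, under the original hypotheses.

## 2 Rare-Cell Estimation under Local Disclosure

We restate the coarse independent experiment of Anonymous (2026, Definition 2 and Appendix C.9).

### 2.1 Problem formulation

**Menus and choices.** Each subject has a hidden type $\theta\sim F$. Independently of the type, the subject receives menu $M=\ell\in\{1,\dots,L\}$ with probability $\rho_\ell>0$. The menu and type determine a choice $S$. Write $R_\ell$ for the set of types choosing the focal offer $s$ from menu $\ell$. This offer carries the same transfer in every menu, so we suppress the transfer.

**Outcomes.** A focal chooser is approved, $T=1$, with probability $p>0$, independently of menu, type, and potential default. Given the menu and type, the focal default $D$ is Bernoulli with mean $q(\theta)$. Outcomes of other offers follow nuisance laws that do not depend on $q$.

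**Data and target.** The log consists of $N$ iid records $O=(M,S,T,TD)$. The design quantities $F,p,\rho_\ell,R_\ell$ are known, as is a cell $B$ of mass $g=F(B)>0$. For known coefficients $c_\ell$,

$$\mathbf 1_B=\sum_{\ell=1}^L c_\ell\mathbf 1_{R_\ell}\qquad F\text{-almost surely}.\tag{1}$$

The target and its minimax risk are

$$q_B=\frac1g\int_B q\,dF,\qquad \mathfrak R=\inf_{\widehat q}\sup_q\mathbb E(\widehat q-q_B)^2.\tag{2}$$

The supremum covers all measurable $q$ with values in $[0,1]$ and $q_B\in[1/4,3/4]$. It may also cover the nuisance laws: our upper bound ignores them, and our lower bound holds for each fixed choice.

### 2.2 Direct and broad designs

**Definition 1 (The two experiments).** *Fix positive constants $p_0,\rho_0,\beta_0,C_c$ and $g_0<1-2\beta_0$, and let $p\ge p_0$ and $0<g\le g_0$.*

- *A direct design has $L=1$, $c_1=1$, and $R_1=B$ up to a null set.*
- *A broad design satisfies equation 1 with $\rho_\ell\ge\rho_0$ and $|c_\ell|\le C_c$. In addition, $F(R_\ell\setminus B)\ge2\beta_0$ whenever $F(R_\ell\cap B)>0$.*

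*Their minimax risks are denoted $\mathfrak R_D$ and $\mathfrak R_W$.*

## 3 Minimax Rates from Unread Signs

### 3.1 One bound for every design

Three summaries of a design suffice:

$$n=Np\sum_\ell\rho_\ell F(R_\ell),\qquad a_\ell=\frac{F(B\cap R_\ell)}{F(R_\ell)},\qquad w=\max_\ell\frac{|c_\ell|}{\rho_\ell}.\tag{3}$$

Here $n$ is the expected number of approved focal choosers. The ratio $a_\ell$ is the cell's share of the focal choosers in arm $\ell$, taken to be zero if $F(R_\ell)=0$.

**Proposition 1 (Two-sided design bound).** *Suppose equation 1 holds and $N\ge1$. If $h>0$ satisfies $ha_\ell\le1/2$ for all $\ell$, then*

$$\frac{h^2}{4(n+192h^2+1)}\le\mathfrak R\le\frac{w^2n}{(Npg)^2}.\tag{4}$$

Inverse propensity weighting gives the right side. For the left side, we let $q_B-1/2$ be the average of $K$ random signs $\pm h$. The log reads at most $n$ of them in expectation, leaving variance at least $h^2(K-n)/K^2$. The average sometimes leaves $[-1/4,1/4]$, which costs at most $192h^4/K^2$. Appendix A.1 contains the full proof.

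### 3.2 The rare-cell gap

**Theorem 1 (Direct and broad rates).** *For the designs of Definition 1 and every $N\ge1$,*

$$\frac1{16(Npg+49)}\le\mathfrak R_D\le\frac1{Npg},\tag{5}$$

$$\frac{\beta_0^2}{4(Npg^2+49)}\le\mathfrak R_W\le\frac{C_c^2}{\rho_0^2Npg^2}.\tag{6}$$

*In particular, if $Npg^2\ge1$, then*

$$\mathfrak R_D\asymp\frac1{Npg},\qquad \mathfrak R_W\asymp\frac1{Npg^2},\tag{7}$$

*with constants depending only on $(\beta_0,\rho_0,C_c)$.*

Equation 7 is Theorem 4 of Anonymous (2026). Appendix A.2 obtains it by taking $h=1/2$ for the direct design and $h=\beta_0/g$ for the broad design. Dilution allows the signs to be of order $1/g$ while every simulated default probability stays in $[0,1]$.

## 4 Comparison of Proofs

Table 1 lists what each route to the lower bounds must establish when written out in full. The first row is the only earlier proof of this theorem that we know. The next two are short general methods that could replace it.

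Table 1: Ingredients of the lower bounds.

| Route | One record | Whole log | Passage to squared error |
|---|---|---|---|
| Anonymous (2026) | Bernoulli and categorical KL estimates | Additivity of KL, then a total variation bound | Le Cam's testing lemma |
| Constrained risk | Second moment of a likelihood ratio | Product formula and an exponential bound | Change of measure and Cauchy-Schwarz |
| van Trees | Score and Fisher information | Additivity of information | Smooth prior, integration by parts, and Cauchy-Schwarz |
| This paper | Reads at most one sign | Reads at most $n$ signs in expectation | Second and fourth moments of a sum of signs |

The first three routes quantify how close two laws of the log are, and then convert closeness into estimation error. The simulation makes both steps unnecessary, because part of the target never enters the log. This is the principal simplification. Treating both designs together also reduces four arguments to two.

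## 5 Related Work

**Local disclosure.** Vo et al. (2026) introduced local disclosure into strategic off-policy evaluation. The rare-cell experiment and its rates are due to Anonymous (2026). We keep their perturbation of the risk by a constant on $B$. Our upper bound is their Horvitz-Thompson calculation (Horvitz & Thompson, 1952), carried out once for both designs.

**Random signs.** Bounding error through unobserved signs is an idea from Monte Carlo integration that goes back to Bakhvalov (1959); see Novak (2014) and Kunsch & Rudolf (2018). Cai et al. (2022, Appendix D) also reduce noisy quadrature to estimating a sum of signs. In these works, the signs multiply bumps of the unknown function. Placing such bumps inside $B$ and counting the unread ones gives only order $1/(Npg)$. Our adaptation puts the signs in a simulator of the log. Every approved focal chooser then reads a sign, and the signs may be far larger than any admissible risk.

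**Other lower-bound methods.** Tsybakov (2009, Chapter 2) presents the testing approach. Chapter 3 of that book proves Pinsker's theorem using a prior that puts a little mass outside the parameter set, a standard device that we also use. The constrained risk inequality is due to Brown & Low (1996), with a short generalization by Duchi & Ruan (2021). For the van Trees route, see Gill & Levit (1995) and Young (2026).

## 6 Conclusion and Discussion

Both rare-cell rates follow from moments of independent sums. A weighted average gives the upper bounds, and unread signs give the lower bounds. The argument places no regularity condition on $F$, which may have atoms.

We have not optimized the constants, including their dependence on $\beta_0$. Like the original theorem, the result concerns the coarse independent log. The geometric and uniform-evaluation results of Anonymous (2026) are separate statements, which we neither use nor reprove.

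## A Proofs for the Minimax Rates

### A.1 Proof of Proposition 1

**Upper bound.** Let $Y=c_M\mathbf 1\{S=s\}TD/(\rho_Mpg)$. By equation 1,

$$\mathbb EY=\frac1g\sum_\ell c_\ell\int_{R_\ell}q\,dF=q_B.$$

Also $|Y|\le w/(pg)$, and $Y$ vanishes outside an event of probability $n/N$. Its sample mean therefore has mean squared error at most $\mathbb EY^2/N\le w^2n/(Npg)^2$.

**Lower bound.** Fix an estimator $1/2+\widehat\delta$ with worst-case mean squared error $r$. Clipping cannot increase its error, so assume $|\widehat\delta|\le1/4$.

For $|\delta|\le1/4$, the risk function $q_\delta=1/2+\delta\mathbf 1_B$ is admissible and has cell mean $1/2+\delta$. Under $q_\delta$, an approved focal chooser in arm $\ell$ defaults with probability $1/2+a_\ell\delta$. Nothing else in the law of a record depends on $\delta$.

*Simulation.* Let $K=2\lceil n+192h^2\rceil$. Draw independent uniform signs $\xi_1,\dots,\xi_K\in\{-h,h\}$ and set $\delta=K^{-1}\sum_j\xi_j$. For each of $N$ subjects, draw $(M,S,T)$ and any nonfocal outcome as in the experiment. Also draw a uniform index $J\in\{1,\dots,K\}$ and a uniform $U\in[0,1]$. These three draws are independent of one another, of other subjects, and of $\xi$. An approved focal chooser reads sign $J$ and receives the outcome

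$$D=\mathbf 1\{U\le 1/2+a_M\xi_J\}.$$

The threshold lies in $[0,1]$ because $ha_M\le1/2$. Given $\xi$, the records are iid, and averaging over $J$ gives default probability $1/2+a_\ell\delta$ in arm $\ell$. We apply $\widehat\delta$ to this log and bound its error in two ways.

*Error from above.* Condition on $\xi$. If $|\delta|\le1/4$, the log has exactly its law under $q_\delta$, so the mean squared error is at most $r$. Otherwise, $|\widehat\delta-\delta|\le2|\delta|\le8\delta^2$. Expanding the fourth power gives $\mathbb E\delta^4=(3K^2-2K)h^4/K^4\le 3h^4/K^2$. Hence

$$\mathbb E(\widehat\delta-\delta)^2\le r+64\,\mathbb E\delta^4\le r+\frac{192h^4}{K^2}.\tag{8}$$

*Error from below.* Condition on all draws other than $\xi$, including any randomness in the estimator. They determine the set $I$ of indices read, and $\mathbb E|I|\le n$. Condition also on $(\xi_j)_{j\in I}$. Now $\widehat\delta$ is fixed, while the $K-|I|$ unread signs remain independent and uniform. The conditional mean squared error is at least the conditional variance of $\delta$, which is $h^2(K-|I|)/K^2$. Hence

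$$\mathbb E(\widehat\delta-\delta)^2\ge\frac{h^2(K-n)}{K^2}.\tag{9}$$

Equations 8 and 9 and the choice of $K$ give

$$r\ge\frac{h^2(K-n-192h^2)}{K^2}\ge\frac{h^2}{2K}\ge\frac{h^2}{4(n+192h^2+1)}.\qquad\square$$

### A.2 Proof of Theorem 1

A direct design has $n=Npg$ and $a_1=w=1$. Proposition 1 with $h=1/2$ gives equation 5.

A broad design has $n\le Np$, $w\le C_c/\rho_0$, and $a_\ell\le g/(2\beta_0)$ in every arm. Proposition 1 with $h=\beta_0/g$ gives

$$\frac{\beta_0^2}{4(Npg^2+192\beta_0^2+g^2)}\le\mathfrak R_W\le\frac{C_c^2}{\rho_0^2Npg^2}.$$

Since $\beta_0<1/2$ and $g\le1$, we have $192\beta_0^2+g^2\le49$, which proves equation 6.

If $Npg^2\ge1$, then also $Npg\ge1$. Using $x+49\le50x$ for $x\ge1$, the lower bounds are at least $1/(800Npg)$ and $\beta_0^2/(200Npg^2)$. This proves equation 7. $\square$
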